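\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Heating and Tempering on General Graphs]{Heating and Tempering on General Graphs: Near-Monotonicity of the Zero-Field Ising Relaxation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tempering algorithms rest on the expectation that a spin system relaxes faster when it is heated. Whether this holds for the ferromagnetic Ising model in zero field is a question of Peres.

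We prove that it holds on every graph up to a subexponential factor. If there are $n$ vertices and the total interaction at each vertex is bounded, then raising the temperature, weakening couplings or deleting edges multiplies the relaxation time of the Glauber dynamics by at most $\exp(O(\sqrt{n\log n}))$. In particular, the exponential rate of the mixing time is monotone in the temperature. For a family of graphs closed under deleting edges, polynomial relaxation at one temperature implies polynomial relaxation at all higher temperatures. We do not settle exact monotonicity.

For the zero-field ferromagnetic Potts model on any graph, we bound the mixing times of simulated tempering and swapping in terms of the variance of the energy. If the limiting free energy exists and has no first-order transition at any temperature, then both chains, run with polynomially many and at least $n$ equally spaced inverse temperatures, mix in time $\ee^{o(n)}$.
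\end{abstract}

\maketitle

\section{Introduction}

Local Markov chains for spin systems are often exponentially slow at low temperature. {\em Simulated tempering} \cite{MP} and {\em swapping} \cite{Gey} try to avoid this by letting configurations visit higher temperatures. Both are built on the premise that heating removes bottlenecks and does not create them.

The premise has been tested mainly on models whose modes can be listed. Madras and Zheng \cite{MZ} proved that both algorithms are polynomial for the mean-field Ising model. Woodard, Schmidler and Huber \cite{WSH} and Lee and Shen \cite{LS} gave general bounds, which require a partition into modes and mixing estimates within each mode; see also \cite{Rud} for recent bounds expressed through the partition function. Bhatnagar and Randall \cite{BR} found two ways in which tempering fails for the mean-field $3$-state Potts model. On a part of the state space where the symmetry between the colors is broken, the higher temperatures make it exponentially slower than the fixed temperature chain. On the whole state space it is exponentially slow for every choice of temperatures, which they trace to the first-order phase transition of the model.

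These examples raise two questions about ferromagnets on general graphs, where the modes are unknown. Can heating create an exponential bottleneck when the symmetry is intact? And is a first-order transition the only thing that can make tempering exponentially slow?

For the Ising model, the first question is the exponential-scale form of a problem of Peres. He asked whether, in zero field and on an arbitrary graph, the relaxation time of the Glauber dynamics is monotone in the temperature and under the addition of edges (see \cite{Nacu} and \cite[Chapter 26]{LP}). Nacu \cite{Nacu} proved monotonicity for cycles, and Kargin \cite{Kar} proved monotonicity in the temperature for the complete graph. For general graphs we know of no earlier comparison beyond the trivial change of measure, which loses a factor exponential in the number of vertices $n$.

Our main result reduces this loss to $\exp(O(\sqrt{n\log n}))$ whenever the total interaction at each vertex is bounded. Thus Peres's question has a positive answer for volume-order exponents on all such graphs, and for surface-order exponents on lattices of dimension at least three. We also show that the loss is polynomial if one compares with the slowest subgraph at the lower temperature. We do not prove exact monotonicity, and we do not know whether any loss is necessary.

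The proof moves a slowly varying function from the weaker model to the stronger one. Their random-cluster measures are stochastically ordered, so the large clusters of the weaker model can inherit their spins from the stronger model. An arbitrary monotone coupling is of no use, because it need not respect Dirichlet forms. We construct a monotone coupling that is given by a Lipschitz map. For this we use the heat flow transport of Kim and Milman \cite{KM}, in the manner of Mikulincer and Shenfeld \cite{MS}. Controlling a measure through the covariances of its tilts is the method of \cite{BD,CE}, and Chen and Zhang \cite{CZ} used an external field to bound influences in the random-cluster model. The new points are that two such flows compose to a map which only decreases coordinates, and that this map transfers bottlenecks between the spin dynamics.

Our last result answers the second question for the zero-field Potts model with any number of colors. Up to logarithms, the exponent in the mixing time of tempering is at most $\sqrt n$ plus the largest standard deviation of the energy. In the absence of first-order transitions this is $o(n)$. Subexponential algorithms of a different kind are now known for the Potts model without such a hypothesis \cite{LY}. Our concern is the behavior of the standard chains.

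The paper is organized as follows. Sections \ref{sec:spin} and \ref{sec:chains} contain the definitions, and Section \ref{sec:results} states the theorems. Section \ref{sec:hered} gives the short argument for the comparison with subgraphs. The main theorem is proved in Section \ref{sec:mono}, and tempering for the Potts model is analyzed in Section \ref{sec:potts}.

\section{Ferromagnets and Markov Chains}\label{sec:spin}

Let $V$ be a finite set and let $J=(J_e)$ be nonnegative {\em couplings} on the unordered pairs in $V$. For $\sigma\in\{1,\dots,q\}^V$ and $e=uv$, let $\one_e(\sigma)$ be the indicator that $\sigma_u=\sigma_v$, in which case we say that $\sigma$ {\em agrees} on $e$. The zero-field ferromagnetic {\em Potts model} is
\[
\pi_J(\sigma)\ \propto\ \exp\Big(\sum_e J_e\one_e(\sigma)\Big).
\]
The {\em Ising model} is the case $q=2$, with spins written as $\pm1$. An inequality between measures, such as $\mu\le 2\nu$, is meant setwise.

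\subsection{Markov Chains}
The {\em relaxation time} $\trel$ of a reversible chain with Dirichlet form $\cE$ is the least constant such that $\Var(f)\le \trel\,\cE(f)$ for all $f$. In the {\em Glauber dynamics}, each spin is resampled at rate one from its conditional distribution. Its Dirichlet form is
\[
\cE_J(f)=\sum_{v\in V}\E\,\Var\big(f\mid\sigma_{V\setminus v}\big),
\]
and we write $\trel(J)$ for its relaxation time. Testing a function of one spin shows that $\trel(J)\ge1$. For the Ising model, let $\sigma^v$ be $\sigma$ with the spin at $v$ reversed. Then
\begin{equation}\label{eq:form}
\cE_J(f)=\sum_{v}\sum_{\{\sigma,\sigma^v\}}\frac{\pi_J(\sigma)\pi_J(\sigma^v)}{\pi_J(\sigma)+\pi_J(\sigma^v)}\big(f(\sigma)-f(\sigma^v)\big)^2 .
\end{equation}
For every chain in this paper, the total variation mixing time is at least of order $\trel-1$ and at most of order $\trel\log(4/\pi_{\min})$, where $\pi_{\min}$ is the least stationary probability \cite{LP}. We therefore state our bounds for relaxation times.

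The following fact was also used in \cite{Nacu}.

\begin{lemma}\label{lem:incr}
For the Ising model there is a nonconstant increasing function $f$ with $\Var_{\pi_J}(f)=\trel(J)\,\cE_J(f)$.
\end{lemma}
\begin{proof}
Increasing functions span the space of all functions. So some increasing $g$ has a nonzero component $f$ in the eigenspace of the spectral gap. The semigroup $P_t$ preserves increasing functions, and $f=\lim_{t\to\infty}\ee^{t/\trel(J)}(P_tg-\pi_J(g))$.
\end{proof}

\subsection{Correlation Inequalities}
Give the Ising model an additional weight $\exp(\sum_vB_v\sigma_v)$, with all $B_v\ge0$. We use three classical facts. By the FKG inequality \cite{FKG}, increasing functions have nonnegative covariance. By the Griffiths inequality \cite{KS}, any two products of spins have nonnegative covariance, so the mean of a product of spins is nondecreasing in the couplings. By the GHS inequality \cite{GHS}, the mean of $\sigma_u$ under the fields $tB$ is concave in $t\ge0$. This mean vanishes at $t=0$ and is at most one, so its derivative at $t=1$ satisfies
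\begin{equation}\label{eq:ghs}
\sum_vB_v\Cov(\sigma_u,\sigma_v)\le1 .
\end{equation}

\subsection{The Random-Cluster Representation}
Let $E$ be the set of pairs with $J_e>0$ and let $\lambda_e=\ee^{J_e}-1$. We identify subsets of $E$ with vectors in $\{0,1\}^E$. The {\em Edwards--Sokal measure} \cite{ES} gives a pair $(\sigma,\omega)$ with $\omega\subseteq E$ the weight $\prod_{e\in\omega}\lambda_e\one_e(\sigma)$. Its spin marginal is $\pi_J$. Its edge marginal is the {\em random-cluster measure}, proportional to $q^{k(\omega)}\prod_{e\in\omega}\lambda_e$, where $k(\omega)$ counts the {\em clusters} (connected components) of $(V,\omega)$. Given $\omega$, the clusters have independent uniform colors. Given $\sigma$, each edge on which $\sigma$ agrees belongs to $\omega$ independently with probability $1-\ee^{-J_e}$.

\section{The Tempering and Swapping Chains}\label{sec:chains}

Let $G=(V,E)$ be a graph with $n\ge2$ vertices and maximum degree $d\ge1$. To treat sparse and dense graphs together, we normalize the energy as
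\[
H(\sigma)=\frac1d\sum_{e\in E}\one_e(\sigma)\in[0,n/2],\qquad \pi_b(\sigma)=\frac{\ee^{bH(\sigma)}}{Z(b)} .
\]
Fix inverse temperatures $0=\beta_0<\dots<\beta_M=\beta$. A {\em level move} at level $i$ resamples the spin of a uniformly random vertex from its conditional distribution under $\pi_{\beta_i}$.

\vskip.05in
\noindent$\bullet$ {\bf Simulated tempering} has states $(\sigma,i)$ and stationary distribution $\pi_{st}(\sigma,i)=\pi_{\beta_i}(\sigma)/(M+1)$. With probability $1/2$ it makes a level move. Otherwise it proposes $i+1$ or $i-1$ with equal probability and applies the Metropolis rule, rejecting proposals that are out of range.

\vskip.05in
\noindent$\bullet$ {\bf Swapping} has states $(x_0,\dots,x_M)$ and stationary distribution $\prod_i\pi_{\beta_i}(x_i)$. With probability $1/2$ it makes a level move at a uniformly random level. Otherwise it proposes to exchange a uniformly random pair of adjacent coordinates and applies the Metropolis rule.

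\vskip.05in
Level moves are positive semidefinite, so all eigenvalues of either chain are at least $-1/2$.

\section{Results for General Graphs}\label{sec:results}

Our main theorem compares an Ising model with any model obtained from it by deleting vertices and weakening couplings. The loss depends only on the smaller model.

\begin{maintheorem}\label{thm:mono}
There is an absolute constant $C$ with the following property. Consider the zero-field ferromagnetic Ising model with couplings $J$ on a finite set $V$. Let $V'\subseteq V$ have $n\ge2$ vertices, and let $J'$ be couplings on $V'$ with $0\le J'_e\le J_e$. Suppose that $D\ge1$ and $\sum_uJ'_{uv}\le D$ for all $v\in V'$. Then
\[
\trel(J')\ \le\ \exp\Big(C\sqrt{Dn(D+\log n)}\Big)\,\trel(J).
\]
\end{maintheorem}

\begin{corollary}\label{cor:rates}
Let $G_n$ be any graphs on $n$ vertices, and let $t_n(\beta)$ be the relaxation time of the Glauber dynamics for the Ising measure $\pi_\beta$ on $G_n$.
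\begin{enumerate}[(i)]
\item For every $\alpha>1/2$, the upper and lower limits of $n^{-\alpha}\log t_n(\beta)$ are nondecreasing in $\beta$.
\item For fixed $\beta$ and any intermediate temperatures, the swapping chain has relaxation time at most $M\,\ee^{O(\sqrt{n\log n})}\,t_n(\beta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:mono} with $D=\max(1,\beta)$. For (ii), suppressing the swaps decreases the Dirichlet form and leaves a product chain with relaxation time $2(M+1)n\max_it_n(\beta_i)$.
\end{proof}

The loss becomes polynomial if we compare with the slowest subgraph. Write $\trel(G,K)$ for the relaxation time with coupling $K$ on every edge of $G$.

\begin{maintheorem}\label{thm:hered}
There is an absolute constant $C$ such that, for the zero-field Ising model on any graph $G=(V,E)$ with $n\ge2$ vertices and any $0\le K'\le K$,
\[
\trel(G,K')\ \le\ n^C\max_{F\subseteq E}\trel\big((V,F),K\big).
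\]
\end{maintheorem}

So on a family of graphs closed under deleting edges, the couplings at which the relaxation time is polynomially bounded form an interval containing zero.

For the Potts model, we bound the relaxation time of tempering by an equilibrium quantity.

\begin{maintheorem}\label{thm:potts}
For every $q\ge2$ and $\beta>0$ there is a constant $C$ with the following property. Consider the zero-field ferromagnetic $q$-state Potts model on any graph with $n$ vertices, normalized as in Section \ref{sec:chains}, and let
\[
\rho^2=n+\max_{0\le b\le2q\beta}\Var_{\pi_b}(H).
\]
If $M\ge n$ and $\beta_i=i\beta/M$, then simulated tempering and swapping both have relaxation time at most $M^8\exp\big(C\rho\log^2(\ee n/\rho)\big)$.
\end{maintheorem}

Note that the definition of $\rho$ involves temperatures below the target temperature.

\begin{corollary}\label{cor:first}
In the setting of Theorem \ref{thm:potts}, suppose that along a sequence of graphs $n^{-1}\log Z(b)$ converges for all $b>0$ to a differentiable function. Then for every fixed $\beta$ and $n\le M\le n^{O(1)}$, both chains mix in time $\ee^{o(n)}$.
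\end{corollary}

The example of \cite{BR} shows that differentiability cannot be dropped. We do not claim a converse.

\section{Comparison with Subgraphs}\label{sec:hered}

The idea is that an Ising model is a mixture of colder Ising models on random subgraphs. We also use that the Swendsen--Wang chain, whose Dirichlet form is $\E\,\Var(f\mid\omega)$ under the Edwards--Sokal measure, has relaxation time at most $n^C$ for the zero-field Ising model on every graph and at every temperature. This is the theorem of Guo and Jerrum \cite{GJ}, together with a comparison of Ullrich \cite{Ull}.

\begin{proof}[Proof of Theorem \ref{thm:hered}]
We may assume that $0<K'<K$. Let $\lambda=\ee^K-1$ and $\lambda'=\ee^{K'}-1$, and draw $(\sigma,\omega)$ from the Edwards--Sokal measure with coupling $K'$. Form $\eta$ by adding to $\omega$ each other edge of $G$ independently with probability $a=\lambda'/\lambda$. In the weight of $(\sigma,\eta)$, an edge outside $\eta$ contributes $1-a$, and an edge in $\eta$ contributes $a+\lambda'\one_e(\sigma)=a(1+\lambda\one_e(\sigma))$. So given $\eta$, the spins form the Ising model on $(V,\eta)$ with coupling $K$.

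Let $t^*$ be the maximum in the statement. Since $\sigma$ and $\eta$ are independent given $\omega$,
\begin{align*}
n^{-C}\Var(f)&\le\E\,\Var(f\mid\omega)=\E\,\Var(f\mid\omega,\eta)\le\E\,\Var(f\mid\eta)\\
&\le t^*\sum_v\E\,\Var(f\mid\eta,\sigma_{V\setminus v})\le t^*\sum_v\E\,\Var(f\mid\sigma_{V\setminus v}).\qedhere
\end{align*}
\end{proof}

\section{Near-Monotonicity for the Ising Model}\label{sec:mono}

In this section we prove Theorem \ref{thm:mono}. From the slowest function $f$ of the model $J'$ we build a test function $g$ for the model $J$. Given spins $\sigma$ for $J$, we draw their edges, thin these to an edge configuration for $J'$, keep $\sigma$ on the large clusters and recolor the small ones. The value $g(\sigma)$ is the average of $f$ over the outcome. Every step distorts measures and Dirichlet forms by at most the factor allowed in the theorem.

\subsection{Preliminaries}
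Set
\[
L=D+\log n,\qquad\Theta=\sqrt{DnL},\qquad h=\frac12\sqrt{\frac{L}{Dn}},\qquad s=\big\lceil\sqrt{n/L}\,\big\rceil .
\]
Since $1\le L\le Dn$, we have $h\le1/2$, and each of $1$, $L$, $hDn$, $L/h$, $n/s$ and $sL$ is at most $2\Theta$. We write $a\lesssim b$ if $a\le\ee^{C\Theta}b$ for an absolute constant $C$. Our goal is $\trel(J')\lesssim\trel(J)$.

Replacing all couplings $J'_e<n^{-2}$ by zero changes each probability $\pi_{J'}(\sigma)$ by a factor of at most $\ee^{1/2}$. By \eqref{eq:form}, it changes $\trel(J')$ by a factor of at most $\ee$. We assume that this has been done, and extend $J'$ by zero to all pairs in $V$. Let $E=\{e:J'_e>0\}$ and $\lambda_e=\ee^{J'_e}-1$. Then
\[
|E|\le n^2,\qquad n^{-2}\le\lambda_e\le\ee^D\ \text{ for }e\in E,\qquad\sum_eJ'_e\le Dn/2 .
\]

We bias the Edwards--Sokal weights slightly toward plus. Let $\theta=1-h$, and for $e=uv\in E$ let
\[
w_e(\sigma)=\lambda_e\big(\one\{\sigma_u=\sigma_v=+1\}+\theta\,\one\{\sigma_u=\sigma_v=-1\}\big).
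\]
For $\omega\subseteq E$ define the probability measures
\begin{align*}
\hat\pi'(\sigma,\omega)&=\frac1{\hat Z'}\prod_{e\in\omega}w_e(\sigma), &&\sigma\in\{\pm1\}^{V'},\\
\hat\pi(\sigma,\omega)&\propto\pi_{J-J'}(\sigma)\prod_{e\in\omega}w_e(\sigma), &&\sigma\in\{\pm1\}^{V}.
\end{align*}
We use the same symbols for their spin marginals, and write $\phi'$ and $\phi$ for their edge marginals. Under either measure the edges are independent given $\sigma$, with means
\[
a_e(\sigma)=\frac{w_e(\sigma)}{1+w_e(\sigma)}\ \le\ p_e:=\frac{\lambda_e}{1+\lambda_e}=1-\ee^{-J'_e}.
\]
Summing over $\omega$ gives the unbiased spin weight, multiplied by $1-hp_e$ for every edge with two minus endpoints. The product of these factors lies in $[\ee^{-hDn},1]$. Hence, with $Z'=\sum_\sigma\prod_e(1+\lambda_e\one_e(\sigma))$,
\begin{equation}\label{eq:bias}
\pi_{J'}\lesssim\hat\pi'\lesssim\pi_{J'},\qquad\pi_J\lesssim\hat\pi\lesssim\pi_J,\qquad Z'\lesssim\hat Z'.
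\end{equation}

Let $\|A\|$ denote the number of edges of $\omega$ in a cluster $A$ of $(V',\omega)$. Then
\begin{equation}\label{eq:phi}
\phi'(\omega)=\frac1{\hat Z'}\prod_{e\in\omega}\lambda_e\prod_A\big(1+\theta^{\|A\|}\big).
\end{equation}
Under $\hat\pi'(\cdot\mid\omega)$ the clusters are colored independently, and $A$ is plus with probability $1/(1+\theta^{\|A\|})\ge1/2$. For $e\notin\omega$, the ratio $\phi'(\omega\cup e)/\phi'(\omega)$ is the conditional mean of $w_e$, so it lies in $[\lambda_e/4,\lambda_e]$. Thus changing one edge changes $\phi'$ by a factor of at most $\kappa=4n^2\ee^D$.

\subsection{A Decreasing Lipschitz Transport}
Let $N$ be a standard Gaussian vector in $\mathbb R^E$. Let $R=C_0\sqrt L$, where the absolute constant $C_0\ge6$ is large enough that
\[
\delta:=\Pr(N_e>R/3)\le\frac1{8n^2\kappa}.
\]
Let $\mu$ and $\mu'$ be the laws of $N+R\omega$, where $\omega$ is independent of $N$ and has law $\phi$ or $\phi'$, respectively. The next lemma is the key to the argument. It is proved in Section \ref{sec:tech}.

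\begin{lemma}\label{lem:transport}
There are smooth maps $T',S:\mathbb R^E\to\mathbb R^E$, both Lipschitz with constant $\Lambda=\exp(3R^2/(2h))\lesssim1$, such that
\begin{enumerate}[(i)]
\item $T'(N)$ has law $\mu'$;
\item $S$ maps $\mu$ to $\mu'$;
\item $S(x)\le x$ coordinatewise, for all $x$.
\end{enumerate}
\end{lemma}

To return from $\mathbb R^E$ to edge sets, fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,R/3]$, $\psi=1$ on $[2R/3,\infty)$ and $\psi'\le1$. Let $(\zeta_e)_{e\in E}$ and $(\xi_v)_{v\in V'}$ be independent uniform variables on $[0,1]$, independent of everything else. Put
\[
\eta(x)=\{e:\zeta_e<\psi(x_e)\}.
\]
Given $\omega$, the coordinates of $\eta(N+R\omega)$ are independent, and each differs from that of $\omega$ with probability at most $\delta$. So if $X\sim\mu'$, the probability that $\eta(X)=\eta$ lies between $(1-\delta)^{|E|}\phi'(\eta)$ and $(1+\kappa\delta)^{|E|}\phi'(\eta)$. This gives
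\begin{equation}\label{eq:round}
\tfrac12\phi'\ \le\ \mathrm{law}(\eta(X))\ \le\ 2\phi'\qquad\text{for }X\sim\mu'.
\end{equation}

\subsection{Recoloring the Small Clusters}
Order $V'$. Call a cluster {\em small} if it has at most $s$ vertices, and {\em large} otherwise. There are at most $n/s$ large clusters. For $x\in\mathbb R^E$ and any spin configuration $\sigma$, define a random $\tau(x,\sigma)\in\{\pm1\}^{V'}$ as follows.
\begin{itemize}
\item A vertex $v$ in a large cluster of $\eta(x)$ receives the spin $\sigma_v$.
\item A small cluster $A$ of $\eta(x)$ is colored plus if $\xi_{\min A}<1/(1+\theta^{\|A\|})$, and minus otherwise.
\end{itemize}

From now on, $f$ is the increasing function given by Lemma \ref{lem:incr} for $J'$, and $\cE'=\cE_{J'}(f)$. Let $\Delta(\tau)$ be the maximum of $|f(\tau)-f(\tau')|$ over all $\tau'$ within Hamming distance $2s$ of $\tau$. Averaging over $\zeta$ and $\xi$, put
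\[
F(x,\sigma)=\E f(\tau(x,\sigma)),\qquad\Gamma(x,\sigma)=\E\,\Delta(\tau(x,\sigma))^2 .
\]
Call a random pair $(X,\sigma)$ {\em admissible} if $\mathrm{law}(X)\le2\mu'$ and, almost surely, $X_e\le R/3$ for every $e\in E$ on which $\sigma$ disagrees.

\begin{lemma}\label{lem:recolor}
\begin{enumerate}[(i)]
\item For all $x$ and $\sigma$, both $|\nabla_xF(x,\sigma)|^2$ and $\Var f(\tau(x,\sigma))$ are at most $n^2\Gamma(x,\sigma)$.
\item If $(X,\sigma)$ is admissible, then $\E\,\Gamma(X,\sigma)\lesssim\cE'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Compare the colorings produced by $\eta\setminus e$ and $\eta\cup e$. They can differ only on small clusters of $\eta\setminus e$ that contain an endpoint of $e$, hence on at most $2s$ vertices. Changing one $\xi_v$ affects at most $s$ vertices. So changing any one of the $|E|+n$ independent inputs changes $f(\tau)$ by at most $\Delta(\tau)$. The bound on the variance is now the Efron--Stein inequality.

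The derivative $\partial F/\partial x_e$ is $\psi'(x_e)$ times the expected difference in $f(\tau)$ between having $e$ present and absent. It is therefore at most $\E\Delta(\tau)\le\Gamma^{1/2}$ in absolute value.

(ii) By admissibility, $\sigma$ agrees on every edge of $\eta(X)$, and so does $\tau(X,\sigma)$. By \eqref{eq:round}, the law of $\eta(X)$ is at most $4\phi'$. A small cluster $A$ receives any specified color with probability at most $1/(1+\theta^{\|A\|})$, which cancels its factor in \eqref{eq:phi}. Each large cluster contributes a factor of at most $2$ to \eqref{eq:phi}. Hence
\[
\Pr\big(\eta(X)=\eta,\ \tau(X,\sigma)=\tau\big)\le\frac{4\cdot2^{n/s}}{\hat Z'}\prod_{e\in\eta}\lambda_e\one_e(\tau).
\]
Summing over $\eta$ and using \eqref{eq:bias} gives $\mathrm{law}(\tau(X,\sigma))\lesssim\pi_{J'}$.

It remains to bound $\pi_{J'}(\Delta^2)$. Changing one spin at a time,
\[
\Delta(\tau)^2\le4s^2\sum_{\tau'}\sum_v\big(f(\tau')-f((\tau')^v)\big)^2,
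\]
where $\tau'$ ranges over the ball of radius $2s$ about $\tau$. Such a ball has at most $(n+1)^{2s}$ points, and each flip changes $\pi_{J'}$ by a factor of at most $\ee^D$. With \eqref{eq:form} we get
\[
\pi_{J'}(\Delta^2)\le4s^2(n+1)^{2s}\,\ee^{2sD}\cdot4\ee^D\cE'\lesssim\cE'.\qedhere
\]
\end{proof}

\subsection{Comparing the Two Chains}
We now prove Theorem \ref{thm:mono} in three steps. Let $\gamma_a$ be the normal law with mean $a$ and variance one, and let $\gamma_-$ be $\gamma_0$ conditioned on $(-\infty,R/3]$. We need the following standard estimate, also proved in Section \ref{sec:tech}.

\begin{lemma}\label{lem:poincare}
Let $Q$ be a product measure in which every factor is $\gamma_-$ or a mixture $(1-a)\gamma_0+a\gamma_R$. Then $\Var_Q(u)\le\ee^{R^2}Q(|\nabla u|^2)$ for all bounded smooth $u$.
\end{lemma}

\vskip.05in
\noindent{\bf Step 1: Reduction to the two extreme phases.}
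Let $X'=T'(N)$. Let $\tau^+=\tau(X',+)$ and $\tau^-=\tau(X',-)$ be the colorings in which all large clusters are plus and minus, respectively, and let $c_\pm=\E f(\tau^\pm)$. The pairs $(X',\pm)$ are admissible. The Gaussian Poincar\'e inequality, applied to $F(T'(\cdot),\pm)$, and Lemma \ref{lem:recolor} give
\begin{equation}\label{eq:phase}
\Var f(\tau^\pm)\le n^2(1+\Lambda^2)\,\E\,\Gamma(X',\pm)\lesssim\cE'.
\end{equation}

Let $\tau^0$ be the coloring obtained by applying the rule for small clusters to all clusters of $\eta(X')$. By \eqref{eq:round} its law is at least $\frac12\hat\pi'$, so $\pi_{J'}\lesssim\mathrm{law}(\tau^0)$. Since $\tau^-\le\tau^0\le\tau^+$ and $f$ is increasing, for every constant $c$ we have
\[
(f(\tau^0)-c)^2\le(f(\tau^+)-c)^2+(f(\tau^-)-c)^2 .
\]
Taking expectations and using \eqref{eq:phase},
\begin{equation}\label{eq:step1}
\Var_{\pi_{J'}}(f)\lesssim\cE'+(c_+-c)^2+(c_--c)^2 .
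\end{equation}

\vskip.05in
\noindent{\bf Step 2: A test function for the stronger model.}
Draw $(\sigma,\omega)$ from $\hat\pi$, let $X=N+R\omega$, and call the resulting law $\mathbf P$. Then $X\sim\mu$. Given $\sigma$, the coordinates of $X$ are independent with laws $(1-a_e(\sigma))\gamma_0+a_e(\sigma)\gamma_R$.

Let $\mathcal A$ be the event that $X_e\le R/3$ for every $e\in E$ on which $\sigma$ disagrees. On these edges $a_e(\sigma)=0$, so $\mathbf P(\mathcal A\mid\sigma)\ge1/2$. Let $Q_\sigma$ be the law of $X$ given $\sigma$ and $\mathcal A$. It is a product measure as in Lemma \ref{lem:poincare}. Let $\mathbf Q$ be the law $\hat\pi(\sigma)Q_\sigma(dx)$. As laws of $(\sigma,X)$,
\begin{equation}\label{eq:PQ}
\one_{\mathcal A}\,\mathbf P\le\mathbf Q\le2\mathbf P .
\end{equation}
By parts (ii) and (iii) of Lemma \ref{lem:transport}, the pair $(S(X),\sigma)$ is admissible under $\mathbf Q$.

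Let $g(\sigma)$ and $\epsilon(\sigma)$ be the mean and the variance of $F(S(X),\sigma)$ for $X\sim Q_\sigma$. Lemmas \ref{lem:recolor} and \ref{lem:poincare} give
\begin{equation}\label{eq:eps}
\hat\pi(\epsilon)\le\ee^{R^2}\Lambda^2n^2\,\E_{\mathbf Q}\Gamma(S(X),\sigma)\lesssim\cE'.
\end{equation}

We next bound $\cE_J(g)$. The function $g$ does not depend on the spins outside $V'$, so fix $v\in V'$. The measures $Q_\sigma$ and $Q_{\sigma^v}$ have the same factors at the edges not containing $v$. Let $Q^*$ have these factors, and the factor $\gamma_-$ at every edge containing $v$. Since $1-a_e\ge\ee^{-J'_e}$ and $(1-\delta)^n\ge1/2$,
\[
Q^*\le2\ee^DQ_\sigma\qquad\text{and}\qquad Q^*\le2\ee^DQ_{\sigma^v}.
\]
Under $Q^*$ we have $S(X)_e\le X_e\le R/3$ for all $e\ni v$. Hence $v$ is isolated in $\eta(S(X))$, the spin $\sigma_v$ is not used in the recoloring, and $F(S(X),\sigma)=F(S(X),\sigma^v)$. Let $g^*$ be the common mean of these two functions under $Q^*$. By Jensen's inequality $(g(\sigma)-g^*)^2\le2\ee^D\epsilon(\sigma)$, and likewise for $\sigma^v$. Therefore
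\[
(g(\sigma)-g(\sigma^v))^2\le4\ee^D\big(\epsilon(\sigma)+\epsilon(\sigma^v)\big).
\]
The coefficient in \eqref{eq:form} is at most $\min(\pi_J(\sigma),\pi_J(\sigma^v))$. So by \eqref{eq:bias} and \eqref{eq:eps},
\[
\cE_J(g)\le4\ee^Dn\,\pi_J(\epsilon)\lesssim\cE'.
\]

Now take $c=\pi_J(g)$. The definition of $\trel(J)$ and \eqref{eq:bias} give $\hat\pi((g-c)^2)\lesssim\trel(J)\cE'$. Let $\tau=\tau(S(X),\sigma)$. Conditioning first on $(\sigma,X)$ and then on $\sigma$, and recalling that $\trel(J)\ge1$, we obtain
\begin{equation}\label{eq:step2}
\E_{\mathbf Q}(f(\tau)-c)^2\le n^2\,\E_{\mathbf Q}\Gamma(S(X),\sigma)+\hat\pi(\epsilon)+\hat\pi\big((g-c)^2\big)\lesssim\trel(J)\,\cE'.
\end{equation}

\vskip.05in
\noindent{\bf Step 3: Both extreme phases occur.}
Let $\mathcal B_\pm$ be the event that $\sigma$ equals $\pm1$ on all large clusters of $\eta(S(X))$. We claim that $1\lesssim\mathbf Q(\mathcal B_\pm)$.

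Let $\mathcal G$ be the event that $|\omega|\le2Dn$ and that $X_e\le R/3$ for all $e\notin\omega$. Since $\E|\omega|\le Dn/2$, we have $\mathbf P(\mathcal G)\ge1-\frac14-\frac18\ge\frac12$. The event $\mathcal G$ implies $\mathcal A$. It also implies $\eta(S(X))\subseteq\omega$, so that $\sigma$ is constant on every cluster of $\eta(S(X))$.

Condition under $\mathbf P$ on a value of $(\omega,X,\zeta)$ for which $\mathcal G$ holds. The law of $\sigma$ is then $\hat\pi(\cdot\mid\omega)$. This is the zero-field Ising model with couplings $J-J'$ and the edges of $\omega$ contracted, reweighted by a factor in $[\theta^{|\omega|},1]$. In a zero-field Ising model, any $k$ given spins are all plus with probability at least $2^{-k}$ by the FKG inequality, and the same holds for minus. Choosing one vertex in each large cluster and using \eqref{eq:PQ},
\[
\mathbf Q(\mathcal B_\pm)\ge\mathbf P(\mathcal B_\pm\cap\mathcal G)\ge\tfrac12\,2^{-n/s}\,\theta^{2Dn}\ge\tfrac12\,2^{-n/s}\ee^{-4hDn}.
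\]
This proves the claim.

On $\mathcal B_\pm$ we have $\tau=\tau(S(X),\pm)$. Under $\mathbf Q$, the law of the latter is at most twice that of $\tau^\pm$. So by \eqref{eq:phase} and \eqref{eq:step2},
\[
\mathbf Q(\mathcal B_\pm)\,(c_\pm-c)^2\le2\,\E_{\mathbf Q}(f(\tau)-c)^2+4\Var f(\tau^\pm)\lesssim\trel(J)\,\cE'.
\]
Inserting this in \eqref{eq:step1} gives $\trel(J')\,\cE'=\Var_{\pi_{J'}}(f)\lesssim\trel(J)\,\cE'$. This completes the proof of Theorem \ref{thm:mono}.\qed

\subsection{Proofs of the Transport and Poincar\'e Lemmas}\label{sec:tech}
The bias $h$ was introduced for the sake of the next lemma. Because the bias sits on the edges, the field at a vertex grows with its weighted degree. This makes the bound uniform in the edge weights.

\begin{lemma}\label{lem:cov}
Replace the $\lambda_e$ in the definition of $w_e$ by arbitrary positive numbers, leaving $\theta$ and $\pi_{J-J'}$ unchanged. Then
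\begin{enumerate}[(i)]
\item $\phi'(e\in\omega)\le\phi(e\in\omega)$ for all $e\in E$;
\item the covariance matrix of $\phi'$ has nonnegative entries and operator norm at most $3/h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $a_e$ and $p_e=\lambda_e/(1+\lambda_e)$ from the new weights. For $e=uv$, the function $1+w_e(\sigma)$ is proportional to $\exp(K_e\sigma_u\sigma_v+b_e(\sigma_u+\sigma_v))$, where
\[
\ee^{4K_e}=(1+\lambda_e)(1+\theta\lambda_e),\qquad\ee^{4b_e}=\frac{1+\lambda_e}{1+\theta\lambda_e}=\frac1{1-hp_e}.
\]
So the spin marginal $\hat\pi'$ is a ferromagnetic Ising model with fields
\[
B_v=\sum_{e\ni v}b_e\ge\frac h4\sum_{e\ni v}p_e ,
\]
and $\hat\pi$ is the same model with additional nonnegative couplings. With $p_e^-=\theta\lambda_e/(1+\theta\lambda_e)\le p_e$, we have
\[
a_e(\sigma)=\tfrac14(p_e+p_e^-)(1+\sigma_u\sigma_v)+\tfrac14(p_e-p_e^-)(\sigma_u+\sigma_v).
\]
This is a nonnegative combination of products of spins. The Griffiths inequality therefore gives (i), and also $\Cov(a_e,a_{e'})\ge0$ under $\hat\pi'$. The covariance matrix of $\phi'$ is the sum of $(\Cov(a_e,a_{e'}))$ and a diagonal matrix with entries in $[0,1/4]$, so its entries are nonnegative.

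Let $\ell_e=\frac12p_e(\sigma_u+\sigma_v)$. Both $\ell_e+a_e$ and $\ell_e-a_e$ are increasing. By the FKG inequality, $\Cov(\ell_e+a_e,\ell_{e'}-a_{e'})\ge0$ and $\Cov(\ell_e-a_e,\ell_{e'}+a_{e'})\ge0$. Adding these gives $\Cov(a_e,a_{e'})\le\Cov(\ell_e,\ell_{e'})$. Hence, by \eqref{eq:ghs},
\[
\sum_{e'}\Cov(a_e,a_{e'})\le\frac{p_e}4\sum_{u\in e}\sum_{v\in V'}\frac{4B_v}{h}\Cov(\sigma_u,\sigma_v)\le\frac2h .
\]
The norm of a symmetric nonnegative matrix is at most its largest row sum, which here is at most $\frac14+\frac2h\le\frac3h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
For $0\le r\le R$, let $\mu_r$ be the density of $N+r\omega$ with $\omega\sim\phi$, and let $m_r(x)=\E[\omega\mid N+r\omega=x]$. Differentiating the Gaussian density gives
\[
\partial_r\mu_r+\operatorname{div}(\mu_rm_r)=0 .
\]
The vector field $m_r$ is smooth, bounded and Lipschitz in $x$. So the equation
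\[
\partial_rT_r(z)=m_r(T_r(z)),\qquad T_0(z)=z,
\]
defines diffeomorphisms $T_r$ of $\mathbb R^E$. By Liouville's formula, $\mu_r(T_r(z))\det\nabla T_r(z)$ is constant in $r$. Hence $T_R(N)$ has law $\mu$. Define $m'_r$ and $T'_r$ in the same way from $\phi'$, and put
\[
T'=T'_R,\qquad S=T'_R\circ T_R^{-1}.
\]
Then (i) and (ii) hold.

Conditioning on $N+r\omega=x$ multiplies each $\lambda_e$ by $\exp(rx_e-r^2/2)$, both for $\phi$ and for $\phi'$. The Jacobians of $m_r$ and $m'_r$ at $x$ are $r$ times the covariance matrices of these conditioned measures. Since $\nabla m_r$ is positive semidefinite, $|T_r(z)-T_r(z')|$ is nondecreasing in $r$, so $T_R^{-1}$ is $1$-Lipschitz. By Lemma \ref{lem:cov}(ii), $m'_r$ is Lipschitz with constant $3r/h$. By Gr\"onwall's inequality $T'$ is $\Lambda$-Lipschitz, and therefore so is $S$.

By Lemma \ref{lem:cov} we also have $m'_r\le m_r$, and $m'_r$ is nondecreasing in every coordinate. Fix $z$ and let $y_r$ be the coordinatewise positive part of $T'_r(z)-T_r(z)$. Then, coordinatewise,
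\[
\partial_r\big(T'_r(z)-T_r(z)\big)\le m'_r(T_r(z)+y_r)-m'_r(T_r(z))\le\frac{3R}h\,|y_r| .
\]
Since $y_0=0$, Gr\"onwall's inequality gives $y_r=0$ for all $r$. Thus $T'_R\le T_R$, which is (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
Poincar\'e inequalities tensorize, so it suffices to treat one factor. The measures $\gamma_0$, $\gamma_R$ and $\gamma_-$ have Poincar\'e constant at most one \cite{BL}. The variance of $u$ under the mixture is
\[
(1-a)\Var_{\gamma_0}(u)+a\Var_{\gamma_R}(u)+a(1-a)\big(\gamma_R(u)-\gamma_0(u)\big)^2 .
\]
The density $d\gamma_R/d\gamma_0$ has variance $\ee^{R^2}-1$ under $\gamma_0$. By the Cauchy--Schwarz inequality the last square is at most $(\ee^{R^2}-1)\Var_{\gamma_0}(u)$, and the lemma follows.
\end{proof}

\section{Tempering without a First-Order Transition}\label{sec:potts}

We now prove Theorem \ref{thm:potts}. To escape from a set of states, we intersect its random-cluster configuration with equilibrium configurations at higher and higher temperatures. The intersection is never much less likely than the starting point. If the energy is concentrated at every temperature, it also moves in short steps.

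In this section, constants $C$ depend only on $q$ and $\beta$. Since $0\le H\le n/2$, we have $\sqrt n\le\rho\le n$. Put $\ell=\log(\ee n/\rho)\ge1$, and note that $\sqrt n\log n\le C\rho\ell^2$. We write $\beta_j=j\beta/M$ for all integers $j$. Let $\lambda_b=\ee^{b/d}-1$, and let $\phi_b(\omega)\propto\lambda_b^{|\omega|}q^{k(\omega)}$ be the random-cluster measure of $\pi_b$. Since $k$ is supermodular and $\lambda_b$ is increasing,
\begin{equation}\label{eq:lattice}
\phi_b(x)\,\phi_{b'}(y)\le\phi_{\min(b,b')}(x\cap y)\,\phi_{\max(b,b')}(x\cup y).
\end{equation}

Order the edges and let $U=(U_e)$ be independent uniform variables on $[0,1]$. For a law $\nu$ on edge sets, define $\Phi_\nu(U)$ sequentially: the edge $e$ is included if $U_e$ is less than its conditional probability under $\nu$, given the earlier decisions. Then $\Phi_\nu(U)$ has law $\nu$. Let $X_b=\Phi_{\phi_b}(U)$. The conditional probabilities under $\phi_b$ are nondecreasing in $b$ and in the earlier edges \cite[Chapter 3]{Gri}, so $X_b$ is nondecreasing in $b$.

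We use two lemmas, proved in Section \ref{sec:tech2}. The first is a variant of the transport proofs of the four functions theorem \cite{GRST,HKS}.

\begin{lemma}\label{lem:clip}
Suppose that $\nu\le\phi_{b'}/a$ for some $a>0$, and let $Y=\Phi_\nu(U)$. Then for every $b\ge0$ and every function $u\ge0$,
\[
\E\,u(Y\cap X_b)\le\big(\phi_{\min(b,b')}(u^2)/a\big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:jumps}
There is an integer $r$ with $\rho\le r\le C\rho\ell$ such that, with probability at least $3/4$, we have $|X_{\beta_j}\setminus X_{\beta_{j-1}}|\le r$ for all $1\le j\le qM$.
\end{lemma}

\subsection{Simulated Tempering}
For later use, we bound the conductance of the tempering chain on any initial segment $\{0,\dots,I\}$ of the levels. For a set $A$ of states, let $A_i$ be its section at level $i$. Given a cut, let $A$ be a side with $\pi_0(A_0)\le1/2$. Let $a=\pi_{st}(A)$, and choose a level $i$ with $\pi_{\beta_i}(A_i)\ge a$.

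Let $s=\lceil\sqrt n\rceil$. Let $B$ be the set of $(\tau,l)\in A$ such that $A^c$ contains either $(\tau,l-1)$ or some $(\tau',l)$ with $\tau'$ within Hamming distance $2s$ of $\tau$. Put $\epsilon=\max_l\pi_{\beta_l}(B_l)$.

Every state of $B$ is within $2s$ spin changes of a state from which one transition leaves $A$. A spin change alters the stationary probability by a factor of at most $\ee^\beta$, and a ball of radius $2s$ has at most $(qn)^{2s}$ points. Since $M\ge n$, every possible transition has probability at least $1/(Cn)$. Hence
\begin{equation}\label{eq:flow}
\text{the stationary flow out of $A$ is at least }\ \ee^{-Cs\log n}\,\epsilon/M .
\end{equation}
We bound $\epsilon$ from below by constructing a random path that starts in $A$.

Let $(\sigma,Y)$ have the Edwards--Sokal law at $\beta_i$, conditioned on $\sigma\in A_i$. The law $\nu$ of $Y$ is at most $\phi_{\beta_i}/a$. We realize $Y$ as $\Phi_\nu(U)$ and then draw $\sigma$ given $Y$. Given $\sigma$, the edges of $Y$ are independent with probabilities at most $\lambda_\beta/(1+\lambda_\beta)$, so all conditional edge probabilities under $\nu$ obey the same bound. Under $\phi_{q\beta}$ they are at least $\lambda_{q\beta}/(q+\lambda_{q\beta})$, and $\lambda_{q\beta}\ge q\lambda_\beta$. Hence $Y\subseteq X_{q\beta}$. The sets $W_j=Y\cap X_{\beta_j}$ therefore decrease from $W_{qM}=Y$ to $W_0=\emptyset$.

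Order the vertices and let $(\xi_v)$ be independent uniform colors, independent of $(U,\sigma)$. Again call a cluster small if it has at most $s$ vertices. Let $\tau(\omega,\sigma)$ agree with $\sigma$ on the large clusters of $\omega$, and give each small cluster the color $\xi_v$ of its least vertex $v$. The path starts at $(\sigma,i)$ and has two parts.
\begin{itemize}
\item At level $i$, go through the vertices $v$ in order. If $v$ is the least vertex of a small cluster of $Y$, give that cluster the color $\xi_v$. This part ends at $(\tau(Y,\sigma),i)$.
\item For $j=qM,\dots,1$, delete the edges of $W_j\setminus W_{j-1}$ in order, and pass through the corresponding colorings $\tau(\omega,\sigma)$ at level $\min(i,j)$. Then set the level to $\min(i,j-1)$. We call this stage $j$.
\end{itemize}
Each step changes at most $2s$ spins or lowers the level by one. The path ends at $(\xi,0)$, which lies outside $A$ with probability at least $1/2$. So with probability at least $1/4$, the path visits $B$ and the event of Lemma \ref{lem:jumps} holds.

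Each recoloring in the first part preserves the Edwards--Sokal measure. So each coloring there has law at most $\pi_{\beta_i}/a$, and the first part visits $B$ with probability at most $(n+1)\epsilon/a$.

Now fix a stage $j$ and let $l=\min(i,j)$. Let $u(\omega)$ be the maximum of $\Pr_\xi(\tau(\omega,\sigma')\in B_l)$ over all $\sigma'$ that are constant on the clusters of $\omega$. The large clusters have at most $q^{n/s}$ colorings, so $\phi_{\beta_l}(u)\le q^{n/s}\epsilon$. Let $u^*(\omega)$ be the maximum of $u(\omega\setminus F)$ over all $F\subseteq\omega$ with $|F|\le r$. We have $\phi_{\beta_l}(\omega)\le\lambda_\beta^{|F|}\phi_{\beta_l}(\omega\setminus F)$ and $|E|\lambda_\beta\le Cn$. Therefore
\[
\phi_{\beta_l}\big((u^*)^2\big)\le\phi_{\beta_l}(u^*)\le\sum_{k\le r}\frac{(Cn)^k}{k!}\,\phi_{\beta_l}(u)\le\ee^r\Big(1+\frac{Cn}r\Big)^rq^{n/s}\epsilon\le\ee^{C\rho\ell^2}\epsilon .
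\]
The probability that the event of Lemma \ref{lem:jumps} holds and that a coloring of stage $j$ lies in $B_l$ is at most $(r+1)\E\,u^*(W_j)$. The last state of the path before it first leaves $A$ belongs to the first part or is such a coloring. So Lemma \ref{lem:clip} gives
\[
\frac14\le(n+1)\frac\epsilon a+qM(r+1)\Big(\ee^{C\rho\ell^2}\frac\epsilon a\Big)^{1/2}.
\]
Thus $\epsilon\ge aM^{-2}\ee^{-C\rho\ell^2}$. By \eqref{eq:flow}, the conductance is at least $M^{-3}\ee^{-C\rho\ell^2}$. By Cheeger's inequality \cite[Chapter 13]{LP}, the relaxation time of tempering on every initial segment is at most
\[
t^*=M^6\ee^{C\rho\ell^2}.
\]

\subsection{Swapping}
Let $f$ be a function of $(x_0,\dots,x_M)$, and let $f_i$ be its average over $x_0,\dots,x_{i-1}$. Then $\Var(f)=\sum_i\E\Var_{x_i}(f_i)$. Fix $i$ and $x_{i+1},\dots,x_M$. With independent $y_k\sim\pi_{\beta_k}$, define
\[
g(x,j)=\E_y\,f(y_0,\dots,y_{j-1},x,y_j,\dots,y_{i-1},x_{i+1},\dots,x_M),\qquad0\le j\le i .
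\]
Since $g(\cdot,i)=f_i$, the bound for tempering on $\{0,\dots,i\}$ gives
\[
\Var_{x_i}(f_i)\le(i+1)\,t^*\,\cE_{st}(g).
\]

The increment of $g$ along a level move at $j$, or along a move from $j$ to $j+1$, is an average over $y$ of increments of $f$ along a level move or a swap. For $k\ge j$, however, $y_k$ occupies level $k+1$, where the stationary law is $\pi_{\beta_{k+1}}$. By the Cauchy--Schwarz inequality, the square of the average is at most the stationary mean square multiplied by
\[
\prod_{k=j}^{i-1}\sum_y\frac{\pi_{\beta_k}(y)^2}{\pi_{\beta_{k+1}}(y)}=\prod_{k=j}^{i-1}\frac{Z(\beta_{k-1})Z(\beta_{k+1})}{Z(\beta_k)^2}=\frac{Z(\beta_i)/Z(\beta_{i-1})}{Z(\beta_j)/Z(\beta_{j-1})}\le\ee^{\beta/2}.
\]
Every swap is accepted with probability at least $\ee^{-\beta/2}$, and the swapping chain selects each level and each adjacent pair with probability at least $1/(2M+2)$. Averaging over $x_{i+1},\dots,x_M$, we get $(i+1)\,\E\,\cE_{st}(g)\le CM\,\cE_{sw}(f)$. Summing over $i$ shows that swapping has relaxation time at most $CM^2t^*$. This completes the proof of Theorem \ref{thm:potts}.\qed

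\subsection{Proofs of the Remaining Statements}\label{sec:tech2}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
Let $W=Y\cap X_b$ and $W'=Y\cup X_b$. Given the uniform variables before $e$, the thresholds for including $e$ in $W$ and in $W'$ are the smaller and the larger of the thresholds for $Y$ and $X_b$. Let $P$ be the product over $e$ of the conditional probability, given the earlier uniform variables, of the realized value of $W_e$. Define $P'$ in the same way from $W'$.

At each edge, the two pairs (threshold, outcome) for $W,W'$ are a rearrangement of those for $Y,X_b$. Write $\phi_-$ and $\phi_+$ for the two measures on the right of \eqref{eq:lattice}. Then
\[
PP'=\nu(Y)\,\phi_b(X_b)\le\phi_-(W)\,\phi_+(W')/a .
\]
For each fixed $\omega$, successive conditioning gives $\E[\one\{W=\omega\}/P]\le1$, and the same holds for $W'$ and $P'$. By the Cauchy--Schwarz inequality,
\[
a\,\big(\E\,u(W)\big)^2\le\E\Big[\frac{u(W)^2\phi_-(W)}P\Big]\,\E\Big[\frac{\phi_+(W')}{P'}\Big]\le\phi_-(u^2).\qedhere
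\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jumps}]
Under the Edwards--Sokal measure at $b$, the size $|\omega|$ is binomial given $\sigma$, with parameters $dH(\sigma)$ and $1-\ee^{-b/d}\le b/d$. Let $m(b)=d(1-\ee^{-b/d})\pi_b(H)$ be its mean. For $b\le2q\beta$,
\[
\Var_{\phi_b}|\omega|\le\frac{bn}2+b^2\Var_{\pi_b}(H)\le C\rho^2,\qquad0\le m'(b)\le\frac n2+b\Var_{\pi_b}(H)\le Cn\rho .
\]
Since $M\ge n$, the second bound gives $m(\beta_j)-m(\beta_{j-1})\le C\rho$.

Let $b\le q\beta$ and $|t|\le1/(2\rho)$. Tilting $\phi_b$ by $\ee^{t|\omega|}$ gives a measure $\phi_{b'}$ with $b'\le2q\beta$, because $2\lambda_{q\beta}\le\lambda_{2q\beta}$. The variance bound therefore gives $\E\exp(t(|X_b|-m(b)))\le C$, and so
\[
\Pr\big(\,\big||X_b|-m(b)\big|\ge z\big)\le C\ee^{-z/(2\rho)}.
\]

Since $m(q\beta)\le Cn$, we can choose at most $Cn/\rho$ points of $[0,q\beta]$, including the endpoints, such that $m$ increases by at most $\rho$ between consecutive points. By a union bound, with probability at least $3/4$ we have $\big||X_b|-m(b)\big|\le C\rho\ell$ at all of them. By monotonicity, the same then holds for all $b\le q\beta$ with a larger constant. The sets $X_b$ are nested, so the lemma follows.
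\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:first}]
It suffices to show that $\rho=o(n)$. Passing to subsequences, we need only show that $H/n$ is concentrated under $\pi_{b_n}$ whenever $b_n\to b\ge0$. The functions $n^{-1}\log Z$ are uniformly Lipschitz, so they converge locally uniformly on $(0,\infty)$ to their limit $\varphi$.

If $b>0$, then for $\varepsilon,t>0$, Markov's inequality gives
\[
\pi_{b_n}\big(H/n\ge\varphi'(b)+\varepsilon\big)\le\exp\Big(n\big[\varphi(b+t)-\varphi(b)-t\varphi'(b)-t\varepsilon+o(1)\big]\Big).
\]
For small $t$ this tends to zero, and the lower tail is bounded in the same way. If $b=0$, then $\pi_{b_n}\le\ee^{o(n)}\pi_0$. Each spin changes $H$ by at most one, so under the product measure $\pi_0$ a deviation of $\varepsilon n$ from the mean has probability at most $2\ee^{-2\varepsilon^2n}$.
\end{proof}

\end{document}
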